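# Full Efficiency of Projection Sign Tests at Small Levels in Smooth Elliptical Models with Unstructured Scatter

Claude

*Autonomous unpublished manuscript*

**Abstract** The inverse norm weight is known to be optimal among weighted sign projection tests of location when the direction is given, but estimating the direction has required sparsity. We compare such tests with all tests that are valid under central symmetry, and impose no structure on the location or the scatter matrix. Consider a normal scale mixture whose mixing variable has a density of bounded variation and satisfies two moment conditions. For every $\epsilon>0$, all sufficiently small levels and all large $n$, any such test on $n$ observations can be converted into a multi-split inverse norm projection test on $(1+\epsilon)n$ observations. The new test loses at most $\epsilon$ in power, simultaneously at every location and every positive definite scatter matrix. The dimension need only exceed a constant depending on $\epsilon$, and it has no upper bound. With a single split, the sharp cost is a factor of two in sample size. The power guarantees extend to elliptical laws with smooth radial density when the dimension is at least $n$, and to fixed levels at the cost of a constant factor.

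**Keywords** High-dimensional location test, elliptical distribution, inverse norm weight, projection test, sample splitting, unstructured scatter matrix

**MR(2020) Subject Classification** 62H15, 62G10

## 1 Introduction

Data with many variables are often both heavy-tailed and strongly correlated, and a test for their center has to cope with the two features together. Let $X_1,\dots,X_n$ be a random sample from a $p$-variate elliptical distribution with center $\mu$ and unknown scatter matrix $\Sigma$. We consider

$$H_0:\mu=0\ \longleftrightarrow\ H_1:\mu\ne0. \tag{1.1}$$

Spatial sign tests such as that of [20] address the heavy tails. Within the class of weighted sign tests, local power is maximized by the inverse norm weight [7]; see also [6]. Regularized Hotelling-type tests for elliptical data [8] bring in the correlations.

Projection tests use the correlations by reducing the data to one dimension along a learned direction. Exact tests of this kind go back to [14], and [15] learned the direction from a separate part of the sample. Multi-split and online versions, with regularized estimates of a sparse direction, appear in [16, 17]. In [12], split-sample projections were shown to be rate optimal against $L_2$ and $L_\infty$ alternatives.

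Chen, Zou and Li [4] joined the two approaches. They showed that the best weighted sign projection is one-dimensional and uses the inverse norm weight, whatever the radial law. Their power theory for the estimated direction assumes that $\mu$ and $\Sigma$ are sparse, and their test spends a fixed share of the sample on estimation. They closed with two questions. Is there an effective test without sparsity, even when $p$ is exponential in $n$? How should several splits be combined?

The optimality results above concern particular families of statistics or particular alternatives. Without structure, the oracle direction $\Sigma^{-1}\mu$ cannot in general be learned, so a different standard is needed. We ask whether a weighted sign projection test can match **any given test that is valid under central symmetry, at all $(\mu,\Sigma)$ simultaneously**. The competitor may be nonlinear, may know the radial law, and may be tailored to any structure in $\mu$ and $\Sigma$.

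For normal scale mixtures satisfying Assumptions 1 and 2 below, we obtain the following answers at small levels and large $n$.

1. A multi-split inverse norm projection test matches the competitor with $(1+\epsilon)n$ observations in total. There is no upper bound on $p$, on the condition number of $\Sigma$, or on $\mu$ (Theorem 2.2).
2. A single split does so with $(1+\epsilon)n$ observations in each part. In the worst case it needs about $2n$ observations, divided evenly (Theorems 2.4 and 2.5).
3. Deleting the weights multiplies the worst-case sample size by at least the relative efficiency computed in [4]. This factor is 3 for the multivariate $t_3$ distribution (Theorem 2.5).

The main new step is Theorem 2.3. It converts an arbitrary bounded odd score function into a linear direction that is essentially as informative once the inverse norm weight is applied. It estimates neither $\Sigma$ nor the radial law. Its proof smooths the score along eight differences of observations, which controls the derivatives we need in every dimension.

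Several ingredients have earlier sources. Directions that use sign-invariant features of the whole sample appear in [14], and gradual unmasking of the data appears in [5]. A fixed-sample test is turned into a martingale in [13]. We also use the online-to-batch averaging of [3], the averaging device of [11], and the idea of average derivatives [9].

Section 2 defines the test and states the main results. Section 3 treats other radial laws and fixed levels. Section 4 discusses the limitations, and the Appendix contains the proofs.

## 2 Multi-split Projection Tests with Inverse Norm Weights

### 2.1 Model and Weight Function

In this section the observations are independent copies of

$$X=\mu+\sqrt V\,\Sigma^{1/2}Z, \tag{2.1}$$

where $Z\sim N(0,I_p)$, the variable $V>0$ has law $G$ and is independent of $Z$, and $\Sigma$ is positive definite. Let $K_0$ be a finite constant.

**Assumption 1** $EV=1$ and $EV^{-2}\le K_0$.

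**Assumption 2** $V$ has a density $\pi$ on $\mathbb R$ with $\int|\pi(x-s)-\pi(x)|\,dx\le K_0s$ for all $s>0$.

Assumption 2 says that $\pi$ has bounded variation. Both assumptions hold for every multivariate $t$ distribution with more than two degrees of freedom. We write

$$\tau=EV^{-1}\ge1,\qquad L=\log(1/\alpha),\qquad \rho(d)=\frac{d^\top\mu}{(d^\top\Sigma d)^{1/2}}.$$

Let $\mathcal T_n(\alpha)$ be the class of possibly randomized tests on $n$ i.i.d. observations that have level $\alpha$ whenever $X$ and $-X$ have the same law. Any statistic calibrated by random sign changes gives a member of this class. The power of $\phi$ under (2.1) is denoted by $\beta_\phi(\mu,\Sigma)$.

The summands of the statistic in [4] have the form $d^\top X_i/\|\widehat\Gamma X_i\|^2$, where $\widehat\Gamma$ estimates $\Sigma^{-1/2}$. The denominator serves only to recover $V_i$, and a fixed number of coordinates is enough for that.

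Fix an integer $k<p$. Let $\bar X_*$ and $S_*$ be the mean and covariance matrix of the first $k+1$ coordinates in a pilot sample $\mathcal U_0$. Choose a $k\times(k+1)$ matrix $\Gamma_*$ with

$$\Gamma_*\bar X_*=0,\qquad \Gamma_*S_*\Gamma_*^\top=I_k,$$

and let $\widehat\Gamma=(\Gamma_*,0)$ be its $k\times p$ extension by zeros. If $S_*$ is singular, put $\widehat\Gamma=0$. For a direction $d$ and a set $\mathcal U$ of observations, define

$$S(d,\mathcal U)=\frac{\sum_{i\in\mathcal U}y_i}{(\sum_{i\in\mathcal U}y_i^2)^{1/2}},\qquad y_i=\frac{d^\top X_i}{\|\widehat\Gamma X_i\|^2}. \tag{2.2}$$

A ratio with zero denominator is set to zero.

### 2.2 Test with Multiple Splits

Arrange the observations outside $\mathcal U_0$ in cells $\mathcal U_{f,b}$ of equal size, indexed by a *fold* $f=1,\dots,M$ and a *stage* $b=0,\dots,M$. For $b\ge1$, let $\widehat d_{f,b}$ be a direction with two properties:

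- it is computed from $\mathcal U_0$ and the folds other than $f$;
- it is unchanged if any observation in stage $b$ or later is replaced by its negative.

The multi-split weighted sign projection (MWSP) test rejects when

$$\sum_{f=1}^M\sum_{b=1}^M\{S(\widehat d_{f,b},\mathcal U_{f,b})\}_+^2>\chi^2_{2M^2,\alpha}, \tag{2.3}$$

where the right side is the upper $\alpha$ quantile. This is Fisher's combination of the cell statistics. The single-split test computes $\widehat d$ and $\widehat\Gamma$ from $n_1$ observations and rejects when

$$S(\widehat d,\mathcal U)>\sqrt{2L} \tag{2.4}$$

on a set $\mathcal U$ of $n_2$ further observations.

**Proposition 2.1** *The tests (2.3) and (2.4) have level at most $\alpha$ whenever the observations are independent and each is centrally symmetric about zero.*

**Theorem 2.2** *Suppose Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. There are integers $k,M$ depending only on $\epsilon$, and a number $\alpha_0=\alpha_0(\epsilon,K_0)>0$, with the following property. Let $\alpha\le\alpha_0$, $n\ge n_0(\epsilon,\alpha,K_0,G)$ and $p>k$. For every $\phi\in\mathcal T_n(\alpha)$ there is a level $\alpha$ MWSP test on at most $(1+\epsilon)n$ observations such that*

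$$\beta_{\rm MWSP}(\mu,\Sigma)\ge\beta_\phi(\mu,\Sigma)-\epsilon\quad\text{for all }\mu\in\mathbb R^p\text{ and all positive definite }\Sigma. \tag{2.5}$$

*The directions are constructed from $\phi,\epsilon,\alpha$ and $K_0$, without knowledge of $\mu$, $\Sigma$ or $G$.*

None of the constants depends on $p$ or $\phi$. One may take $\phi$ to be minimax within $\mathcal T_n(\alpha)$ for any set of pairs $(\mu,\Sigma)$, or Bayes for any prior. In the limit described by the theorem, nothing is then lost by restricting attention to MWSP tests.

### 2.3 Estimation of the Directions

Fix $\lambda\in(0,1/4)$. A *score* is an odd measurable function $h:\mathbb R^p\to[-1,1]$, and its *value* is

$$v(h)=\lambda^{-1}E[\{1+h(X)\}^\lambda-1].$$

The value is concave in $h$. We first extract scores from $\phi$ and then linearize them.

**From a test to scores.** Put

$$M=2+\lceil4\lambda^{-5}\rceil,\quad c=\Big\lceil\frac{(1+\lambda)n}{M(M-2)}\Big\rceil,\quad n'=M(M-2)c,\quad N=M^2c. \tag{2.6}$$

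The first $c$ observations of each cell in stages $0,\dots,M-1$ are the *training observations*. There are $N$ of them. A *path* for fold $f$ takes, from each of these stages, an ordered list of $(M-2)c$ distinct training observations outside fold $f$. Joining the lists in stage order gives $x_1,\dots,x_{n'}$.

Let $U(\cdot)$ be the average of $\phi$ over all ordered $n$-tuples of distinct arguments. For $0\le j\le n'$, set

$$u_j=\alpha+E_\varepsilon\,U(x_1,\dots,x_j,\varepsilon_{j+1}x_{j+1},\dots,\varepsilon_{n'}x_{n'}),$$

where the $\varepsilon_i$ are independent fair signs. Let $h_j(x)$ be $u_j/u_{j-1}-1$, evaluated with $x$ in place of $x_j$. Since $u_{j-1}$ is the average of $u_j$ over the sign of $x_j$, the function $h_j$ is a score. It depends neither on $x_j$ nor on the signs of later entries.

For $b=1,\dots,M$, let $h_{f,b}$ be the average of $h_j$ over all paths for fold $f$ and all positions $j$ in stage $b-1$.

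**From a score to a direction.** For $u\in[-1,1]$ and $t\in[0,1]$, define

$$\kappa(u)=\frac{(1+u)^\lambda-(1-u)^\lambda}{2\lambda},\qquad \ell(u)=\frac{2-(1+u)^\lambda-(1-u)^\lambda}{2\lambda},$$

$$g_t=\kappa(h)-\{\lambda+(1-2\lambda)t\}\,\ell(h).$$

Take $18m$ pilot observations. Let $\widehat\mu$ be the mean of $m$ of them, and divide the rest into $m$ groups of 17. Group $i$ supplies one observation $X_i$ and eight differences $W_{i1},\dots,W_{i8}$ of disjoint pairs of its other members. For $\eta>0$, put

$$(\mathcal A_ig)(x)=E_\xi\,g\Big(x+\eta\sum_{j=1}^8\xi_jW_{ij}\Big),\qquad \xi\sim N(0,I_8).$$

The direction is

$$\widehat d(h)=\frac1m\sum_{i=1}^m\int_0^1\nabla(\mathcal A_ig_t)\{X_i-(1-t)\widehat\mu\}\,dt. \tag{2.7}$$

For a nonsmooth score, (2.7) is a limit over smooth approximations, as justified in the Appendix.

**Theorem 2.3** *Suppose Assumptions 1 and 2 hold. For every $\delta\in(0,1)$ there is $\Lambda=\Lambda(\lambda,\delta,K_0)$ such that the following holds with $\eta^2=\Lambda/m$. For all $p,\mu,\Sigma$, every score $h$, and every $a>0$ with $\Lambda^2/m\le a^2\le\min\{2v(h),1/\Lambda\}$,*

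$$\Pr\{\sqrt\tau\,\rho(\widehat d(h))\ge(1-3\lambda)a\}\ge1-\delta.$$

The factor $\sqrt\tau$ is what the inverse norm weight recovers at the testing step (Lemma A.4). The directions in Theorem 2.2 are $\widehat d_{f,b}=\widehat d(h_{f,b})$.

### 2.4 Efficiency Comparison

**Theorem 2.4** *Under the conditions of Theorem 2.2, inequality (2.5) also holds for a single-split test (2.4) with $n_1,n_2\le(1+\epsilon)n$.*

**Theorem 2.5** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,1)$ and the integers $k,M$, and consider one of the following classes of level $\alpha$ tests:*

*(a) all tests on at most $(1-\epsilon)n$ observations;*

*(b) tests (2.4) with $n_2\le(1-\epsilon)n$;*

*(c) tests (2.4) with $n_1\le(1-\epsilon)n$ and $n_2\le n/\epsilon$;*

*(d) tests (2.3) with unweighted summands $y_i=d^\top X_i$, cell size tending to infinity, and at most $(1-\epsilon)\tau n$ observations.*

*For every sufficiently small $\alpha$ there is a dimension $p$ such that the following holds for all large $n$. Some $\phi\in\mathcal T_n(\alpha)$ has power at least $1-\epsilon$ on a finite set of alternatives with $\Sigma=I_p$, while each test in the class has power at most $\epsilon$ at one of these alternatives.*

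Thus the worst-case efficiency at small levels is $1$ for multiple splits and $1/2$ for a single split. The even split is the best fixed choice, which agrees with the range 0.4 to 0.6 found numerically in [4]. The factor $\tau$ in (d) is the limit as $p\to\infty$ of the efficiency ARE(WSP, MP) in that paper. It equals $r/(r-2)$ for the multivariate $t_r$ distribution.

## 3 Extensions to Other Radial Laws and Fixed Levels

### 3.1 General Elliptical Distributions

In high dimensions the mixture representation is not needed. Consider

$$X=\mu+\sqrt{pV}\,\Sigma^{1/2}\mathbf u, \tag{3.1}$$

where $\mathbf u$ is uniform on the unit sphere and independent of $V\sim G$.

**Theorem 3.1** *Suppose $G$ satisfies Assumptions 1 and 2 and the density of $\log V$ has finite Fisher information. Then Theorems 2.2 and 2.4 hold under (3.1) for all $p\ge n$.*

### 3.2 Fixed Levels and Nonsmooth Mixing Laws

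At the cost of a constant factor, both the level and the sample size may be arbitrary. Part (b) below also removes Assumption 2, so it covers normal and contaminated normal data. Its competitor need not be valid under general central symmetry.

**Theorem 3.2** *Consider model (2.1) under Assumption 1, and let $0<\alpha<\beta<1$. There are constants $C,k$, depending only on $\alpha,\beta,G$, such that the following hold for all $n\ge1$, all $p>k$ and every set $\Theta$ of pairs $(\mu,\Sigma)$.*

*(a) Suppose Assumption 2 holds and some $\phi\in\mathcal T_n(\alpha)$ has power at least $\beta$ on $\Theta$. Then so does a level $\alpha$ test (2.4) using at most $Cn$ observations.*

*(b) Suppose some test on $n$ observations rejects with probability at least $\beta$ at $(\mu,\Sigma)$ and at most $\alpha$ at $(0,\Sigma)$, for all $(\mu,\Sigma)\in\Theta$ and all mixing laws with mean one. Then the conclusion of (a) holds for a test (2.4) applied to*

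$$\widetilde X_i=X_{3i}+A_i(X_{3i-1}-X_{3i-2}),$$

*where the $A_i\ge0$ are generated independently with $A_i^2$ uniform on $(0,1)$.*

## 4 Concluding Remarks

In the smooth elliptical models considered here, and at small levels, the two questions of [4] have a common answer. Weighted sign projections need neither sparsity nor a bound on the dimension to match any test that is valid under symmetry. The loss from splitting disappears when each direction may use the unsigned observations of the other folds.

The results have several limits. Full efficiency is an iterated limit, with $n\to\infty$ before $\alpha\to0$; at a fixed level we prove only a constant factor. Assumption 2 excludes the normal law from the sharp power guarantees. The directions are explicit but expensive to compute, and the constants are far from practical values. Independent component models and the two-sample problem are not treated.

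## Appendix

Unless stated otherwise, $C$ denotes a constant depending only on $\lambda$ and $K_0$.

*Proof of Proposition* 2.1 Condition on $\mathcal U_0$ and on the pairs $\{X_i,-X_i\}$ for all other observations. The remaining signs are independent and fair. Order the cells by stage and then by fold.

Given the signs in earlier cells, the direction for the current cell is fixed. Its statistic $S$ is a Rademacher sum whose squared coefficients add to at most one. Hoeffding's inequality [11] gives $\Pr(S\ge x)\le e^{-x^2/2}$ for $x>0$, so $S_+^2$ is conditionally stochastically dominated by $\chi_2^2$. Successive conditioning proves the claim for (2.3). The same tail bound proves it for (2.4). □

**Lemma A.1** *Let $\phi\in\mathcal T_n(\alpha)$, and suppose $L$ exceeds a constant depending only on $\lambda$. With probability at least $\beta_\phi-4\lambda$,*

$$c\sum_{f=1}^M\sum_{b=1}^Mv(h_{f,b})\ge(1-2\lambda)L.$$

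*Proof* Let $U_N$ be $U$ applied to all training observations, and let $\sigma_j^2$ be the variance of $U$ on $j\ge n$ observations. By Hoeffding's decomposition [10], $\sigma_j^2$ is a nonnegative linear combination of the sequences $\binom ji^{-1}$, $1\le i\le n$. It is therefore convex and nonincreasing in $j$.

For a fixed path, $U_N$ is the conditional expectation of $U(x_1,\dots,x_{n'})$ given the unordered training sample. Hence, by (2.6),

$$E\{U(x_1,\dots,x_{n'})-U_N\}^2=\sigma_{n'}^2-\sigma_N^2\le\frac{N-n'}{n'-n}\,\sigma_n^2\le\frac{\lambda^4}4.$$

Write "avg" for the uniform average over folds and paths, and also over positions when $j$ appears. We use three events.

First, $\Pr(U_N\ge\lambda)\ge\beta_\phi-\lambda$, because $0\le U_N\le1$ and $EU_N=\beta_\phi$.

Second, by Chebyshev's and Markov's inequalities, with probability at least $1-\lambda$ the proportion of paths with $|U(x_1,\dots,x_{n'})-U_N|>\lambda/2$ is at most $\lambda$.

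Third, randomly signed observations are i.i.d. and symmetric, so $Eu_0\le2\alpha$. Thus $\operatorname{avg}u_0\le2\alpha/\lambda$ with probability at least $1-\lambda$.

On these three events, $u_{n'}\ge\lambda/2$ for a proportion at least $1-\lambda$ of the paths, and $u_{n'}\ge\alpha$ for all paths. By concavity of the logarithm,

$$n'\operatorname{avg}\log\{1+h_j(x_j)\}=\operatorname{avg}\log\frac{u_{n'}}{u_0}\ge(1-\lambda)L-2\log(2/\lambda). \tag{A.1}$$

Now put $Y=\lambda\log\{1+h_j(x_j)\}-\lambda v(h_j)$. Fix a fold, a position $j$, and the indices at all other positions. Exactly $c+1$ observations can fill position $j$, and they are independent of $h_j$. For each of them,

$$E(e^Y\mid h_j)=\{1+\lambda v(h_j)\}e^{-\lambda v(h_j)}\le1.$$

The sum of these $c+1$ values of $Y$ therefore has exponential moment at most one. Jensen's inequality gives $E\exp\{(c+1)\operatorname{avg}Y\}\le1$. So $\operatorname{avg}Y\le c^{-1}\log(1/\lambda)$ with probability at least $1-\lambda$.

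Combining this with (A.1), the concavity of $v$, and $N\ge n'$, we get for large $L$

$$c\sum_{f,b}v(h_{f,b})\ge N\operatorname{avg}v(h_j)\ge(1-\lambda)L-2\log(2/\lambda)-M^2\lambda^{-1}\log(1/\lambda).$$

The lemma follows. □

The next two lemmas prepare for Theorem 2.3.

**Lemma A.2** *Under Assumption 2, for bounded measurable $g$, $y\in\mathbb R^p$ and $\Delta\ge0$,*

$$|Eg(y+\sqrt{V+\Delta}\,Z)-Eg(y+\sqrt V Z)|\le2\{K_0\Delta\,Eg^2(y+\sqrt VZ)\}^{1/2}+K_0\Delta\|g\|_\infty.$$

*Proof* Let $D=\sqrt{\pi(\cdot-\Delta)}-\sqrt\pi$. Then $\int D^2\le\int|\pi(\cdot-\Delta)-\pi|\le K_0\Delta$, and $\pi(\cdot-\Delta)-\pi=2\sqrt\pi D+D^2$. Integrate this identity against $s\mapsto Eg(y+\sqrt sZ)$ and apply the Cauchy–Schwarz inequality. □

For positive $s_1,\dots,s_8$ and an $8\times2$ standard normal matrix $\Xi$, put

$$\mathcal W=\Xi^\top\operatorname{diag}(s)\,\Xi,\qquad T=(\min_js_j)^{-1}\{1+\|(\Xi^\top\Xi)^{-1}\|\}.$$

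**Lemma A.3** *Let $g$ be smooth and bounded, with bounded derivatives. Let $W_j\sim N(0,s_jI_p)$, $j\le8$, and $\nu\sim N(0,\omega I_p)$ be independent. Put $F(y)=E_\xi g(y+\eta\sum_j\xi_jW_j)$. For $x\in\mathbb R^p$ and $|u|\le1$, let*

$$J=E\big[(T+T^2)\,g^2\{x+(u^2\omega+\eta^2\mathcal W_{11})^{1/2}Z\}\big].$$

*Then $E\|\nabla F(x+u\nu)\|^2\le C\eta^{-2}J$. If $\omega\le\eta^2$, then also $E\{\nu^\top\nabla F(x+u\nu)\}^2\le CJ$. Here $C$ is absolute.*

*Proof* For a $2\times2$ positive semidefinite matrix $B$, let

$$\Psi(B)=E\{g(x+N_1)g(x+N_2)\},\qquad (N_1,N_2)\sim N(0,B\otimes I_p),$$

and let $\bar\Psi(B)=E\Psi(B+\eta^2\mathcal W)$. Put $B(u,u')=\omega(u,u')^\top(u,u')$. Using two independent copies of $\xi$, we have

$$E\{F(x+u\nu)F(x+u'\nu)\}=\bar\Psi\{B(u,u')\}. \tag{A.2}$$

Gaussian differentiation [19] gives $\partial\Psi/\partial B_{12}=E\{\nabla g(x+N_1)^\top\nabla g(x+N_2)\}$. Hence

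$$E\|\nabla F(x+u\nu)\|^2=\frac{\partial\bar\Psi}{\partial B_{12}}\{B(u,u)\}. \tag{A.3}$$

Apply the polar decomposition [18, Theorem 2.1.14] to $\operatorname{diag}(s)^{1/2}\Xi$. The density of $\mathcal W$ on the positive definite cone is

$$\psi_s(A)\propto(\det A)^{5/2}\int\exp\big[-\tfrac12\operatorname{tr}\{O^\top\operatorname{diag}(s)^{-1}OA\}\big]\,dO,$$

where $O$ ranges over the $8\times2$ matrices with orthonormal columns. This density and its first derivatives vanish on the boundary of the cone and decay exponentially. Its derivatives of order $r=1,2$ satisfy

$$|D^r\psi_s(A)|\le C\{\|A^{-1}\|+(\min_js_j)^{-1}\}^r\psi_s(A).$$

At $A=\mathcal W$ the expression in braces is at most $T$. Also, $2|\Psi(B)|\le Eg^2(x+N_1)+Eg^2(x+N_2)$. Integration by parts in $A$, and the symmetry between the two columns of $\Xi$, now give

$$|D^r\bar\Psi\{B(u,u)\}|\le C\eta^{-2r}J,\qquad r=1,2.$$

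The first claim follows from (A.3). For the second, apply $\partial_u\partial_{u'}$ to (A.2) at $u'=u$. The result is at most $C(\omega\eta^{-2}+\omega^2\eta^{-4})J$. □

*Proof of Theorem* 2.3 Suppose first that $h$ is smooth, with bounded derivatives and $\sup|h|<1$. Formula (2.7) is equivariant under linear changes of variables, so we may take $\Sigma=I_p$.

As $u\to0$, we have $\kappa(u)\sim u$ and $\ell(u)\sim(1-\lambda)u^2/2$. Moreover $\ell(u)>0$ for $u\ne0$. Consequently each function $g\in\{\kappa(h),\ell(h),g_t\}$ satisfies

$$|g|\le C,\qquad g^2\le C\ell(h). \tag{A.4}$$

Define

$$Q_t=E\ell\{h(t\mu+\sqrt VZ)\},\qquad q=\lambda Q_0+\lambda Q_1+(1-2\lambda)\int_0^1Q_t\,dt,\qquad R=q+\frac{a^2}2.$$

Write $\widehat\mu=\mu+\nu$. Given the mixing variables of the observations in $\widehat\mu$, we have $\nu\sim N(0,\omega I_p)$, where $E\omega=1/m$. Thus $\Pr(\omega>\eta^2)\le1/\Lambda$. In Steps 1–3 we condition on a value $\omega\le\eta^2$. We take $\Lambda\ge1$, so that $1/m\le\eta^2\le a^2/\Lambda\le\Lambda^{-2}$.

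*Step 1: basic bounds.* Put $x_{it}=X_i-(1-t)\widehat\mu$ and $y_t=t\mu-(1-t)\nu$. Conditionally on its mixing variables, a difference $W_{ij}$ is $N(0,s_jI_p)$, where $s_j$ is a sum of two independent copies of $V$. Let

$$\Delta=\eta^2\sum_{j=1}^8\xi_j^2s_j,\qquad V_t=V+\Delta+(1-t)^2\omega.$$

Then $E(V_t-V)\le17\eta^2$. For $g$ as in (A.4), apply Lemma A.2 to $g$ and to $g^2$. This gives

$$\begin{aligned}
&Eg^2(t\mu+\sqrt{V_t}Z)\le C(Q_t+\eta^2),\\
&|Eg(t\mu+\sqrt{V_t}Z)-Eg(t\mu+\sqrt VZ)|\le C\eta(Q_t+\eta^2)^{1/2}.
\end{aligned} \tag{A.5}$$

Let $H(y)=Eg(y+\sqrt{V+\Delta}\,Z)$, so that $E\{\mathcal A_ig(x_{it})\mid\nu\}=H(y_t)$.By Gaussian integration by parts, $\nabla H$ and $\nabla^2H$ are obtained by inserting $Z/\sqrt{V+\Delta}$ and $(ZZ^\top-I_p)/(V+\Delta)$ into this expectation. Pair them with a unit vector and with a matrix of unit Frobenius norm, respectively. The Cauchy–Schwarz inequality, Assumption 1 and (A.5) yield

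$$E\|\nabla H(y_t)\|^2+E\|\nabla^2H(y_t)\|_F^2\le C(Q_t+\eta^2). \tag{A.6}$$

By the heat equation and Assumption 2,

$$|\operatorname{tr}\nabla^2H(y)|=2\Big|\partial_s Eg(y+\sqrt{V+\Delta+s}\,Z)\big|_{s=0}\Big|\le2K_0\|g\|_\infty. \tag{A.7}$$

Next apply Lemma A.3 with $x=X_i-(1-t)\mu$ and $u=t-1$, and average over $X_i$ and $s$. By Lemma A.2, the average of $J$ is at most

$$C\,E\{(T+T^2)(Q_t+\omega+\eta^2\mathcal W_{11})\}\le C(Q_t+\eta^2).$$

The last inequality uses $Es_j=2$, $Es_j^{-2}\le K_0$, independence of the $s_j$, and $E\|(\Xi^\top\Xi)^{-1}\|^3<\infty$. Hence

$$\eta^2E\|\nabla\mathcal A_ig(x_{it})\|^2+E\{\nu^\top\nabla\mathcal A_ig(x_{it})\}^2\le C(Q_t+\eta^2). \tag{A.8}$$

*Step 2: the signal.* We write $\mu^\top\widehat d=\widehat\mu^\top\widehat d-\nu^\top\widehat d$, which avoids any bound involving $\|\mu\|$. Let

$$\widehat F_t=\frac1m\sum_i\mathcal A_i\{\kappa(h)\}(x_{it}),\qquad \widehat Q_t=\frac1m\sum_i\mathcal A_i\{\ell(h)\}(x_{it}).$$

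Since $dx_{it}/dt=\widehat\mu$, the fundamental theorem of calculus gives the identity

$$\widehat\mu^\top\widehat d=(\widehat F_1-\widehat Q_1)-\widehat F_0+\lambda\widehat Q_0+\lambda\widehat Q_1+(1-2\lambda)\int_0^1\widehat Q_t\,dt. \tag{A.9}$$

For $g=\kappa(h)$ or $g=\ell(h)$, we have

$$\Big\|\frac1m\sum_i\mathcal A_ig(x_{it})-Eg(t\mu+\sqrt VZ)\Big\|_{L^2}\le C\eta(Q_t+\eta^2)^{1/2}.$$

Indeed, the terms are i.i.d. given $\nu$, so the mean conditional variance is at most $C(Q_t+\eta^2)/m$. The Gaussian Poincaré inequality and (A.6) bound the variance of the conditional mean by $C\omega(Q_t+\eta^2)$. The bias is bounded in (A.5).

Now $E(\kappa-\ell)\{h(X)\}=v(h)$, while $E\kappa\{h(\sqrt VZ)\}=0$ by oddness. Also $Q_0+Q_1+\int Q_t\,dt\le Cq$. Therefore (A.9) is within $C\eta(q+\eta^2)^{1/2}$ of $v(h)+q$ in $L^2$.

To treat $\nu^\top\widehat d$, let $H_t$ be the function $H$ for $g=g_t$, and put

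$$\bar d=E(\widehat d\mid\nu)=\int_0^1\nabla H_t(y_t)\,dt.$$

Conditional independence and (A.8) give $E\{\nu^\top(\widehat d-\bar d)\}^2\le C(q+\eta^2)/m$. For a smooth vector field $D(\nu)$, the second-order Stein identity [2] gives

$$E(\nu^\top D-\omega\operatorname{div}D)^2\le\omega E\|D\|^2+\omega^2E\|\nabla D\|_F^2.$$

Apply it to $D=\nabla H_t(y_t)$ and use (A.6) and (A.7). We obtain $\|\nu^\top\bar d\|_{L^2}\le C\eta(q+\eta^2)^{1/2}$. Since $\eta(q+\eta^2)^{1/2}\le2\Lambda^{-1/2}R$, we conclude that

$$\|\mu^\top\widehat d-v(h)-q\|_{L^2}\le C\Lambda^{-1/2}R. \tag{A.10}$$

*Step 3: the norm.* By (A.8), (A.6) and the Poincaré inequality,

$$E\|\widehat d-E\widehat d\|^2\le C\{(m\eta^2)^{-1}+\omega\}(q+\eta^2)\le CR/\Lambda. \tag{A.11}$$

For all $y\in\mathbb R$, $|u|\le1$ and $\theta\in[0,1]$,

$$y\{\kappa(u)-\theta\ell(u)\}\le(1-2\lambda)\ell(u)+\frac{y^2}{2(1-2\lambda)^2}+Cy^4. \tag{A.12}$$

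To check this, note that $(\kappa-\theta\ell)^2\le2\ell/(1-2\lambda)$ in a neighborhood of $u=0$. There (A.12) follows from the inequality between arithmetic and geometric means. Outside that neighborhood, $\ell$ is bounded below and the left side is at most $C|y|$, so Young's inequality applies.

Gaussian integration by parts gives

$$E\widehat d=\int_0^1E\{g_t(t\mu+\sqrt{V_t}Z)\,Z/\sqrt{V_t}\}\,dt.$$

For a unit vector $e$, use (A.12) with $y=(1-2\lambda)a\,e^\top Z/\sqrt{\tau V_t}$. Since $V_t\ge V$, the last two terms of (A.12) have total expectation at most $a^2/2+Ca^4$. Together with (A.5), this yields

$$\frac{(1-2\lambda)a}{\sqrt\tau}\|E\widehat d\|\le q+\frac{a^2}2+Ca^4+C\eta(q+\eta^2)^{1/2}\le(1+C\Lambda^{-1/2})R. \tag{A.13}$$

Choose $\Lambda$ large and apply Chebyshev's inequality to (A.10) and (A.11), using (A.13) and $a^2\le2R$. With unconditional probability at least $1-\delta$,

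$$\mu^\top\widehat d\ge v(h)+q-\frac\lambda2R,\qquad \frac{(1-2\lambda)a}{\sqrt\tau}\|\widehat d\|\le\Big(1+\frac\lambda2\Big)R. \tag{A.14}$$

So far we have not used $a^2\le2v(h)$. Under that condition, the first inequality gives $\mu^\top\widehat d\ge(1-\lambda/2)R>0$. Dividing by the second proves the theorem for smooth $h$.

*Step 4: measurable scores.* Let $h^{(j)}$ be $1-1/j$ times the convolution of $h$ with $N(0,I_p/j)$, taken in the original coordinates. These are smooth scores of the kind just treated, and $h^{(j)}\to h$ almost everywhere.

Apply the first inequality of Lemma A.3 to differences of the corresponding functions $g_t$. By dominated convergence, $\widehat d(h^{(j)})$ is Cauchy in probability. This remains true jointly in all the data if $h$ depends measurably on an independent training sample.

Choose a subsequence that converges almost surely under one fixed law in the model. Define $\widehat d(h)$ as its limit, using the first coordinate vector where the limit is zero or does not exist. All laws (2.1) are equivalent to Lebesgue measure, so one subsequence serves for all $(\mu,\Sigma,G)$. The limit inherits every invariance of $h$ under sign changes of the training data.

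The quantities $v$ and $q$ converge along the approximation, and the inequalities in (A.14) are non-strict. Thus (A.14) passes to the limit. □

**Lemma A.4** *Suppose Assumption 1 holds and $|\mathcal U_0|=\lceil\lambda n\rceil$. There are $k=k(\lambda)$ and $z_0=z_0(\lambda,\delta,K_0)$ with the following property. Let $\mathcal U$ consist of $c'$ observations independent of $(\widehat d,\widehat\Gamma)$, where $c'\to\infty$ and $c'\le2n$. Put $\zeta=\sqrt{c'\tau}\,\rho(\widehat d)$. For each fixed $z_1\ge z_0$ and all large $n$,*

$$\Pr\{\zeta\ge z_0,\ S(\widehat d,\mathcal U)<(1-\lambda)\min(\zeta,z_1)\}\le\delta,$$

*uniformly in $p>k$, $\mu$, $\Sigma$ and the choice of $\widehat d$.*

*Proof* Put $A=\widehat\Gamma\Sigma^{1/2}$ and $b=\widehat\Gamma\mu$. After centering and whitening, the first $k+1$ coordinates have a law that does not depend on $p,\mu,\Sigma$. It follows that $AA^\top\to I_k$ in probability and $\|b\|=O_P(n^{-1/2})$, uniformly in these parameters.

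Condition on $(\widehat d,\widehat\Gamma)$ and normalize so that $\widehat d^\top\Sigma\widehat d=1$. Up to a constant factor, a summand in (2.2) is $y=w(\rho+\gamma)$, where

$$w=\frac k{\|b+\sqrt VAZ\|^2},\qquad \gamma=\sqrt V\,\widehat d^\top\Sigma^{1/2}Z,\qquad \rho=\rho(\widehat d).$$

Jensen's inequality given $V$ shows that $Ew\ge\tau-o_P(1)$. By Anderson's inequality [1], the shift $b$ increases the norm stochastically. Thus, for fixed $0<j<k/2$,

$$E(w^j\mid V)\le\{1+o_P(1)\}V^{-j}E(k/\chi_k^2)^j.$$

The last expectation tends to one as $k\to\infty$. Use Hölder's inequality given $V$, with an exponent close to one on $\gamma^2$, and then take $k$ large. With probability tending to one,

$$E(w\gamma)^2\le(1+\lambda)\tau,\qquad Ew^2+E(w\gamma)^4\le C.$$

At $b=0$, oddness gives $E(w\gamma)=0$. Since $\|\nabla_bw\|\le Cw^{3/2}$, the same moment bound gives $|E(w\gamma)|\le C\|b\|$.

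Chebyshev's inequality now provides $x=x(\lambda,\delta,K_0)$ such that, for large $n$, the following hold on $\{\zeta\ge0\}$ outside an event of probability $\delta$:

$$\sum y_i\ge\sqrt{c'\tau}\,\{(1-\lambda/8)\zeta-x\},\qquad \Big(\sum y_i^2\Big)^{1/2}\le\sqrt{c'\tau}\,\{1+\lambda/2+C\zeta/\sqrt{c'}\}.$$

The ratio of the two right sides is increasing in $\zeta$. Take $z_0=8x/\lambda$ and evaluate this ratio at $\min(\zeta,z_1)$. □

*Proof of Theorem* 2.2 Take $\lambda=\epsilon/50$, define $M,c,N$ by (2.6), and put $\delta=\lambda/M^2$. Use $\lceil\lambda n\rceil$ pilot observations, $m=\lfloor\lambda n/18\rfloor$, and cells of size $c'=\lceil(1+\epsilon/2)c\rceil$. Since $(M+1)/(M-2)<1+\lambda$, for large $n$ the total sample size is at most

$$\{(1+\lambda)^2(1+\epsilon/2)+\lambda\}n\le(1+\epsilon)n.$$

The directions $\widehat d(h_{f,b})$ have the two properties required in Section 2.2. The level is therefore at most $\alpha$.

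Call a cell *active* if $c\,v(h_{f,b})\ge\lambda L/M^2$, and for an active cell put $a_{f,b}^2=2\min\{v(h_{f,b}),L/c\}$. On the event of Lemma A.1,

$$c\sum_{\rm active}a_{f,b}^2\ge2(1-3\lambda)L.$$

Every active cell satisfies $2\lambda L/N\le a_{f,b}^2\le2L/c$. The ratio $m/N$ is bounded below by a positive constant depending on $\lambda$. Choose first $L$ large, depending on $(\epsilon,K_0)$, and then $n$ large. Theorem 2.3 then applies to each active cell, conditionally on the training observations.

For large $L$, the number $(1-3\lambda)a_{f,b}\sqrt{c'}$ lies between $z_0$ and $z_1=2\sqrt L$. The cell $\mathcal U_{f,b}$ is independent of $(\widehat d_{f,b},\widehat\Gamma)$, so Lemma A.4 also applies. Outside an event of probability $2M^2\delta=2\lambda$, all active cells satisfy

$$S(\widehat d_{f,b},\mathcal U_{f,b})\ge(1-4\lambda)a_{f,b}\sqrt{c'}.$$

With probability at least $\beta_\phi-6\lambda$, the statistic in (2.3) is therefore at least

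$$2L(1-4\lambda)^2(1-3\lambda)(1+\epsilon/2)\ge2L(1+\epsilon/6).$$

For fixed $M$, we have $\chi^2_{2M^2,\alpha}/(2L)\to1$ as $\alpha\to0$. This proves (2.5). □

*Proof of Theorem* 2.4 Keep $\lambda,M,c,m,\delta$ as above. The first sample consists of the pilot and the $N$ training observations. For large $n$, we have $N\le(1+\lambda)^2n$, and hence $n_1\le(1+\epsilon)n$.

Let $\bar h$ be the average of all $h_{f,b}$, and take $\widehat d=\widehat d(\bar h)$. On the event of Lemma A.1, concavity gives $v(\bar h)\ge(1-2\lambda)L/N$. Apply Theorem 2.3 with $a^2=2(1-2\lambda)L/N$, and Lemma A.4 with $c'=n_2=\lfloor(1+\epsilon)n\rfloor$. With probability at least $\beta_\phi-6\lambda$,

$$S(\widehat d,\mathcal U)\ge(1-4\lambda)\{2(1-2\lambda)Ln_2/N\}^{1/2}>\sqrt{2L}.\qquad\square$$

*Proof of Theorem* 2.5 Write $p=p'+k'$, and put $z=\{2\log(p'/\alpha)\}^{1/2}$ and $\theta=(1+\epsilon/4)z$. The alternatives are $\mu=\theta e_j/\sqrt{n\tau}$ for $j\le p'$, where $e_j$ is a coordinate vector.

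Let $S_j$ be (2.2) on $n$ observations, with $d=e_j$ and with $\widehat\Gamma$ replaced by the projection on the last $k'$ coordinates. Let $\phi$ reject when $\max_jS_j>z$. Hoeffding's inequality and a union bound show that $\phi\in\mathcal T_n(\alpha)$.

At the $j$th alternative, the central limit theorem gives

$$S_j\xrightarrow{d}N\big(\theta\{(k'-4)/(k'-2)\}^{1/2},\,1\big).$$

Choose $k'>k$ so large that this mean is at least $(1+\epsilon/8)z$. The limiting power is at least $\Phi(\epsilon z/8)$, which tends to one as $\alpha\to0$. Note also that $\theta\sqrt{1-\epsilon}\le(1-\epsilon/4)z$.

For (a), take $p'=1$ and reveal the $V_i$. The log likelihood ratio is asymptotically normal. The Neyman–Pearson lemma bounds the limiting power by $\Phi\{(1-\epsilon/4)z-z_\alpha\}$, where $z_\alpha$ is the upper normal quantile. This bound tends to zero because $z_\alpha/z\to1$. For (b), apply the same argument conditionally on the first sample.

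For (d), again take $p'=1$. Given its direction, each cell statistic is asymptotically normal with variance one and mean at most $\sqrt{c'}\|\mu\|$, where $c'$ is the cell size. The square root of the statistic in (2.3) is thus at most $(1-\epsilon/4)z+O_P(1)$. The limiting bound on the remainder depends only on $M$. The square root of the critical value is at least $z$, so the limiting power tends to zero with $\alpha$.

For (c), fix a small $\alpha<\epsilon/2$, and let the index $I$ of the alternative be uniform on $\{1,\dots,p'\}$. We let $n\to\infty$ and then $p'\to\infty$.

Given its mixing variables, the first sample is equivalent to $Y\sim N(\theta_1e_I,I_{p'})$, where $\theta_1\le(1-\epsilon/5)z$ with probability tending to one. Let $\varpi_j$ be the posterior probabilities of $I$. Comparing the coordinates of $Y$ with the threshold $(1-\epsilon/10)z$ gives

$$\limsup_nE\max_j\varpi_j\le\Phi(-\epsilon z/10)+\Phi\{(1-\epsilon/10)z\}^{p'-1}=o(z^{-2}).$$

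Let $\Pi$ be the orthogonal projection on the span of $\widehat d$ and the rows of $\widehat\Gamma$. Then

$$E\|\Pi e_I\|^2=E\sum_j\varpi_j\Pi_{jj}\le(k+1)E\max_j\varpi_j.$$

The test uses the second sample only through the vectors $\Pi X_i$. Given the first sample, the Kullback–Leibler divergence between their laws under $\mu$ and under zero is at most

$$n_2\tau\|\Pi\mu\|^2/2\le\theta^2\|\Pi e_I\|^2/(2\epsilon).$$

Its expectation tends to zero. By Pinsker's inequality, the average power is at most $\alpha+o(1)$. A sufficiently large fixed $p'$ proves (c). □

*Proof of Theorem* 3.1 Models (2.1) and (3.1) differ only in the logarithm of the squared radius. In (2.1) it contains the additional independent term $D=\log(\chi_p^2/p)$. We have $ED=O(1/p)$ and $pED^2\to2$, and $pD^2$ is uniformly integrable.

Let $s$ be the square root of the density of $\log V$. Finite Fisher information means that $s$ is absolutely continuous with $s'\in L^2$. Hence

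$$E\|s(\cdot-D)-s+Ds'\|_2^2=o(1/p).$$

Put $\bar s=Es(\cdot-D)$ and $r=\operatorname{var}s(\cdot-D)$. Then $\|\bar s-s\|_2^2=o(1/p)$, and $pr\to2(s')^2$ in $L^1$. The density of $\log V+D$ is $\bar s^2+r$, and

$$\{(\bar s^2+r)^{1/2}-\bar s\}^2\le r\min(1,r/\bar s^2).$$

The minimum tends to zero locally in measure on $\{s>0\}$, and $s'=0$ almost everywhere on $\{s=0\}$. So the integral of the right side is $o(1/p)$.

The squared Hellinger distance between the two models is therefore $o(1/p)$, uniformly in $(\mu,\Sigma)$. For $p\ge n$, samples of size at most $4n$ are at total variation distance $o(1)$. Apply Theorems 2.2 and 2.4 with $\epsilon/2$. □

*Proof of Theorem* 3.2 Put $\epsilon=(1-\beta)/2$. In each part we construct a test that is valid under symmetry and has both error probabilities at most $\exp\{-B(\beta-\alpha)^2/8\}$, for an arbitrary integer $B$.

For (a), apply $\phi$ to $B$ disjoint batches and reject if its average exceeds $(\alpha+\beta)/2$. Hoeffding's inequality gives the error bounds.

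For (b), the $\widetilde X_i$ have center $\mu$ and mixing variable $V'=V_1+A^2(V_2+V_3)$, with $EV'=2$. Given the $V_j$, the variable $V'$ is uniform on an interval of length $V_2+V_3$. Its density therefore has total variation at most $2E(V_2+V_3)^{-1}<\infty$. Thus the $\widetilde X_i$ follow (2.1) with scatter matrix $2\Sigma$, and their mixing variable $V'/2$ satisfies Assumptions 1 and 2.

Half-sums and half-differences of pairs of the $\widetilde X_i$ have centers $\mu$ and $0$, respectively. They have covariance $\Sigma$ and a common mixing law with mean one. Apply the given test to $B$ batches of $n$ half-sums and to $B$ other batches of $n$ half-differences. Reject if the first rejection frequency exceeds the second by more than $(\beta-\alpha)/2$. Under any i.i.d. symmetric law, the two frequencies have the same expectation. Hoeffding's inequality again gives the error bounds.

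In either case, fix $\alpha'=\min(\alpha,\epsilon,\alpha_0)$, with $\alpha_0$ from Theorem 2.4 for the relevant mixing law. Choose $B$ to exceed the corresponding $n_0$ and to make both errors at most $\alpha'$. This choice does not depend on $n$, $p$ or $\Theta$. Theorem 2.4 gives a test (2.4) of level $\alpha'\le\alpha$ and power at least $1-\alpha'-\epsilon\ge\beta$. It uses at most $48Bn$ original observations. □
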